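# Positive definiteness and high-dimensional limit of the Group Fused LASSO covariance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrices returned by the Group Fused LASSO when it is applied, under the squared Frobenius loss, to the outer products of a $p$-dimensional series of length $T$. They are positive definite as soon as the full-sample covariance matrix is, and the Frobenius norm is essentially the only fusion norm that preserves positivity. Our main result concerns the regime $p/T\to c\in(0,\infty)$, where the estimator is asymptotically equal, in operator norm, to a kernel smoother with deterministic weights. The kernel comes from a Schrödinger operator whose potential, the limit of the normalized jumps, solves a free boundary problem. This potential consists of atoms at true change points and, in each regime, an explicit density on at most one interval. We deduce the limiting loss, the spectral distribution, and the exponential rate at which the smallest eigenvalue vanishes as the tuning parameter decreases.

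**Key words**: Free boundary problem, Fused lasso, Positive definiteness, Random matrices, Structural breaks.

## 1 Introduction

Fusion penalties estimate the change points of a time series together with its parameters in each regime. They have been applied to multivariate means (Bleakley and Vert, 2011), regression coefficients (Qian and Su, 2016) and precision matrices (Gibberd and Nelson, 2017). Lin and Poignard (2026) use them for covariance matrices. The first stage of their procedure fits the outer products $X_tX_t^\top$ by least squares, with a Frobenius norm penalty on successive differences. Positive definiteness is imposed as a constraint, at the cost of $T$ eigendecompositions per iteration of their algorithm.

This paper asks which matrices that estimator returns when $p$ is comparable to $T$. Is the constraint needed, how are the observations weighted, and where are the eigenvalues?

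One line of earlier work proves consistency. The assumptions of Lin and Poignard (2026) require $p^2\log(pT)=o(T)$, and their error bounds are stated on the event that the number of change points is correctly estimated. Wang et al. (2021) and Dette et al. (2018) date changes in large covariance matrices by other methods. The closest exact result is due to Bleakley and Vert (2011), who let the dimension grow with $T$ fixed and identify the first change point to enter the solution path, for a single change in mean.

Another line describes the spectrum of weighted sample covariance matrices with prescribed weights (Pafka et al., 2004; Wagner et al., 2012). It does not apply directly here, because a fusion penalty chooses its weights from the data.

Our contributions are the following. First, we determine when the constrained estimator exists, and we characterize all fusion norms that preserve positivity. Second, when $p/T\to c$, we obtain a deterministic limit for the whole estimated path. It covers any fixed number of changes and assumes nothing about the estimated number. Third, we reduce the limit problem to finitely many constants, and to one scalar equation when there is no change. Finally, we derive the spectrum of the estimator. To our knowledge, no such description of the Group Fused LASSO was available with both $p$ and $T$ growing.

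We borrow several ideas. Reading a total variation fit as a weighted average is classical (Chan et al., 2001). Preservation of positive semidefiniteness under Frobenius coupling is known in tensor imaging (Weickert and Brox, 2002; Steidl et al., 2007), and the link between invariant convex sets and projections appears in Barthélemy (1996). High-dimensional random walks converge to a deterministic curve, the Wiener spiral (Kabluchko and Marynych, 2022), and our limit is a taut string around such a curve. A scalar, noiseless analogue of our free boundary problem arises for optimal Schrödinger potentials (Buttazzo et al., 2014).

Section 2 gives the framework, Section 3 treats positive definiteness, and Section 4 contains the asymptotic results. The proofs are in the appendices.

***Notation:*** $\mathcal S^p$ is the space of symmetric $p\times p$ matrices, with the Frobenius inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. A symmetric matrix is indefinite if it has eigenvalues of both signs. We write $|a|$ for the total mass of a measure $a$ and $|B|$ for the length of an interval $B$. The norm $\|\phi\|_{BV}$ is $\|\phi\|_\infty$ plus the total variation of $\phi$. The constant $C$ may change from line to line.

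## 2 Framework

Let $X_1,\dots,X_T\in\mathbb R^p$ be centered, with $\mathrm{Var}(X_t)=\Theta_t^*=\Sigma_j^*$ for $t\in\mathcal B_j^*=\{T_{j-1}^*,\dots,T_j^*-1\}$ and $1\le j\le m^*+1$. Here $T_0^*=1$, $T_{m^*+1}^*=T+1$, and $\mathcal T^*=\{T_1^*,\dots,T_{m^*}^*\}$. For $\lambda>0$, define
$$
\{\widetilde\Theta_t\}_{t=1}^T=\underset{\Theta_t\in\mathcal S^p}{\arg\min}\ \Big\{\frac1{2T}\sum_{t=1}^T\|X_tX_t^\top-\Theta_t\|_F^2+\lambda\sum_{t=2}^T\|\Theta_t-\Theta_{t-1}\|_F\Big\}.\tag{2.1}
$$
This is the first-stage estimator of Lin and Poignard (2026) without the constraint $\Theta_t\succ0$. Put $\widetilde\Gamma_t=\widetilde\Theta_t-\widetilde\Theta_{t-1}$ and $\widehat S=T^{-1}\sum_tX_tX_t^\top$. The dates and sizes of the estimated changes are recorded by the jump measure
$$
a_T=\frac1\lambda\sum_{t=2}^T\|\widetilde\Gamma_t\|_F\,\delta_{(t-1)/T}.
$$

For a finite nonnegative measure $a$ on $[0,1]$, let $u$ and $v$ be the unique continuous solutions of
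$$
u(x)=x+\int(x-y)_+u(y)\,a(dy),\qquad v(x)=1-x+\int(y-x)_+v(y)\,a(dy).\tag{2.2}
$$
They are convex, and Gronwall's inequality gives $1\le u'(x)\le e^{a([0,x])}$ and $1\le-v'(x)\le e^{a([x,1])}$. The Wronskian $W=u'v-uv'$ is constant and equals $u(1)\in[1,e^{|a|}]$. Taking derivatives away from the atoms of $a$, set
$$
G_a(x,y)=\frac{u(x\wedge y)\,v(x\vee y)}W,\qquad K_a(x,y)=-\frac{u'(x\wedge y)\,v'(x\vee y)}W .
$$
Thus $G_a$ is the Dirichlet Green function of the Schrödinger operator $-d^2/dx^2+a$. The function $K_a(x,\cdot)$ is a probability density, nondecreasing to the left of $x$ and nonincreasing to its right, and
$$
e^{-|a|}\le K_a\le e^{|a|}.\tag{2.3}
$$
We write $g(x)=G_a(x,x)$ and $\kappa(x)=K_a(x,x)$, and drop the subscript $a$ when no confusion can arise.

## 3 Positive definiteness

The results of this section are deterministic. Let $y_t=(t-1/2)/T$.

**Theorem 3.1.** *For every sample, every $\lambda>0$ and every $t$,*
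$$
\widetilde\Theta_t=\frac1T\sum_{s=1}^TK_{a_T}(y_t,y_s)X_sX_s^\top,\qquad e^{-|a_T|}\widehat S\preceq\widetilde\Theta_t\preceq e^{|a_T|}\widehat S.
$$
*Problem (2.1) restricted to $\Theta_t\succ0$ has a solution if and only if $\widehat S\succ0$, and that solution is $\{\widetilde\Theta_t\}$.*

Every observation therefore contributes to every estimate, and an estimated regime shorter than $p$ causes no singularity. Positivity depends on the choice of the fusion norm, as the next result shows.

**Theorem 3.2.** *Let $p\ge2$, and replace the Frobenius norm in the penalty of (2.1) by a norm $N$ on $\mathcal S^p$. The minimizer consists of positive semidefinite matrices for all $T$, all samples and all $\lambda>0$ if and only if $N$ coincides with a constant multiple of $\|\cdot\|_F$ on the indefinite matrices.*

In particular, the entrywise $\ell_1$ norm, the nuclear norm and the operator norm can all produce negative eigenvalues.

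## 4 Asymptotic properties

We work under the following conditions, as $T\to\infty$.

**Assumption 1.** $X_t=(\Theta_t^*)^{1/2}\zeta_t$, where the entries of $\zeta_1,\dots,\zeta_T$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one.

**Assumption 2.** The eigenvalues of all the $\Sigma_j^*$ lie in a fixed interval $[\underline\mu,\overline\mu]\subset(0,\infty)$.

**Assumption 3.**

(i) $m^*$ is fixed, $p/T\to c\in(0,\infty)$, and $T_j^*/T\to\tau_j$ with $0=\tau_0<\dots<\tau_{m^*+1}=1$.

(ii) $(\mathrm{tr}\,\Sigma_j^*)^2/(pT)\to\sigma_j^2$ and $p^{-1}\mathrm{tr}(\Sigma_i^*\Sigma_j^*)\to\langle f_i,f_j\rangle$, for some $\sigma_j>0$ and $f_j\in\mathbb R^{m^*+1}$.

(iii) $\lambda/\sqrt p\to\ell\in(0,\infty)$ almost surely, where $\ell$ is deterministic and $\lambda$ may depend on the sample.

Given the other conditions, (ii) always holds along a subsequence. No sparsity is required. Let $I_j=(\tau_{j-1},\tau_j)$, let $f$ and $\sigma$ be the step functions equal to $f_j$ and $\sigma_j$ on $I_j$, and put $\Delta_j=f_{j+1}-f_j$. Thus $\Delta_j\neq0$ means that $\|\Sigma_{j+1}^*-\Sigma_j^*\|_F$ is of order $\sqrt p$. Fix deterministic points $x_1<\dots<x_T$ with $x_t\in I_j$ for $t\in\mathcal B_j^*$ and $\max_t|x_t-t/T|\to0$.

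### 4.1 The deterministic limit

For a finite nonnegative measure $a$, define
$$
V_a(x)=\Big\|\sum_{j=1}^{m^*}G_a(x,\tau_j)\Delta_j\Big\|^2+\int_0^1\sigma(y)^2\big(\partial_yG_a(x,y)\big)^2dy .
$$
For $a=0$, one change and constant $\sigma$, this is the continuous version of the function in Lemma 1 of Bleakley and Vert (2011).

**Theorem 4.1.** *Suppose Assumptions 1–3 hold. There is exactly one finite nonnegative measure $a$ on $[0,1]$ such that*
$$
V_a\le\ell^2\ \text{ on }[0,1],\qquad V_a=\ell^2\ \text{ on the support of }a.\tag{4.1}
$$
*Almost surely:*

(i) *$a_T\to a$ weakly;*

(ii) *$\|\widetilde\Gamma_{T_j^*}\|_F/\lambda\to a(\{\tau_j\})$ for $1\le j\le m^*$, and $\max_{t\notin\mathcal T^*}\|\widetilde\Gamma_t\|_F=O(\sqrt{\log T})$;*

(iii) *$\displaystyle\max_{1\le t\le T}\Big\|\widetilde\Theta_t-\frac1T\sum_{s=1}^TK_a(x_t,x_s)X_sX_s^\top\Big\|_{\rm op}\to0$.*

The estimator is thus asymptotically linear in the outer products, uniformly in time and up to the exact dates of the changes. From now on $a$ denotes the solution of (4.1). Its form is very restricted.

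**Theorem 4.2.** *Suppose Assumptions 1–3 hold. For each $j$ there are an open interval $J_j\subset I_j$, possibly empty, and constants $A_j>0$ and $e_j\in\mathbb R$ with the following properties.*

(i) *On $I_j$,*
$$
a(dx)=\frac{A_j}{(\ell^2+\sigma_j^2g(x))^2}\,\mathbf 1_{J_j}(x)\,dx,
$$
*and on $J_j$,*
$$
g'^2=1-\frac{4g}{\sigma_j^2}\Big(e_j+\frac{A_j}{\ell^2+\sigma_j^2g}\Big).
$$

(ii) *Every subinterval of $I_j$ longer than $4\ell^2/\sigma_j^2$ meets $J_j$.*

(iii) *Almost surely, $p^{-1}\|\widetilde\Theta_t-\Sigma_j^*\|_F^2=e_j+\sigma_j^2\kappa(x_t)+o(1)$, uniformly in $t\in\mathcal B_j^*$.*

The equation in (i) is solved by an elliptic integral. Atoms can occur only at true change points, while the false change points become dense in the intervals $J_j$. By Theorem 4.1, there are at least $C^{-1}\sqrt{T/\log T}$ of them as soon as some $J_j$ is nonempty. Part (iii) says that, within a regime, the loss at date $t$ is an affine function of the weight that $X_t$ receives in its own estimate.

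When there is no change, all the constants can be identified.

**Theorem 4.3.** *Suppose Assumptions 1–3 hold with $m^*=0$, and let $L=\ell^2/\sigma_1^2=\lim T\lambda^2/(\mathrm{tr}\,\Sigma_1^*)^2$. If $L\ge1/4$, then $a=0$. If $L<1/4$, then*
$$
a(dx)=\frac{2+q}{4(L+g(x))^2}\,\mathbf 1_{(2L,\,1-2L)}(x)\,dx,\qquad|a|=\frac q{4L^2},
$$
*where $q$ is the unique solution in $(0,1/4)$ of*
$$
\int_{1+q}^{\gamma_q}\sqrt{\frac{1+\gamma}{1-\gamma+q\gamma^2}}\,d\gamma=\frac1{2L}-2,\qquad\gamma_q=\frac{1-\sqrt{1-4q}}{2q}.\tag{4.2}
$$
*The function $g$ is symmetric about $1/2$. For $x\in[2L,1/2]$, the integral in (4.2) with upper limit $g(x)/L$ equals $x/L-2$.*

### 4.2 Change points and eigenvalues

Although a small tuning parameter produces many false change points, the true ones stand out by their size.

**Theorem 4.4.** *Suppose Assumptions 1–3 hold and $\Delta_j\ne0$ for all $j$. There is $\ell_0>0$, depending only on $f$ and $\sigma$, such that for $\ell<\ell_0$ the atoms of $a$ are exactly $\tau_1,\dots,\tau_{m^*}$. In that case, almost surely, $\{t:\|\widetilde\Gamma_t\|_F>\log T\}=\mathcal T^*$ for all large $T$.*

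This holds for every value of $c$, however small the nonzero $\Delta_j$ are. Our last result describes the spectrum.

**Theorem 4.5.** *Suppose Assumptions 1–3 hold.*

(i) *Fix $\omega>0$ and a deterministic sequence $t=t(T)$, and put $d_s=K_a(x_t,x_s)$. Almost surely, $p^{-1}\mathrm{tr}(\widetilde\Theta_t+\omega I_p)^{-1}-p^{-1}\mathrm{tr}\,R\to0$, where $(\pi_j)$ is the unique nonnegative solution of*
$$
R=\Big(\frac1T\sum_j\sum_{s\in\mathcal B_j^*}\frac{d_s\Sigma_j^*}{1+d_s\pi_j}+\omega I_p\Big)^{-1},\qquad\pi_j=\frac1T\mathrm{tr}(\Sigma_j^*R).
$$

*Suppose in addition that $c<1$ and that the entries of $\zeta_t$ have a bounded density.*

(ii) *Almost surely, $\liminf_T\min_t\lambda_{\min}(\widetilde\Theta_t)>0$.*

(iii) *Fix $x\in\bigcup_jI_j$, and let $r(x)$ be the number for which $\{y\in[0,1]:|\int_x^y\sigma^2|\le r(x)\}$ has length $c$. For every $\eta>0$ and all small enough $\ell$, almost surely for all large $T$,*
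$$
\Big|\ell^2\log\lambda_{\min}(\widetilde\Theta_{\lceil xT\rceil})+\frac{r(x)}4\Big|\le\eta .
$$

For $m^*=0$ and $x\in[c/2,1-c/2]$, part (iii) reads
$$
\lambda_{\min}(\widetilde\Theta_{\lceil xT\rceil})=\exp\Big\{-(1+o(1))\frac{p\,(\mathrm{tr}\,\Sigma_1^*)^2}{8T^2\lambda^2}\Big\},
$$
as $T\to\infty$ and then $\ell\to0$. Consider the floor $\Theta_t\succeq\epsilon I_p$ that Lin and Poignard (2026) use in computation. For a given $\ell$, it is asymptotically inactive if $\epsilon$ is small enough. For a given $\epsilon$, it changes the estimator once $\ell$ is small enough.

## 5 Concluding remarks

When $p$ is proportional to $T$, the Group Fused LASSO covariance estimator behaves as a kernel smoother, and its kernel determines its jumps, its loss and its spectrum. Our results describe this estimator and make no claim that it detects changes optimally. They require independent observations. They also do not cover the second stage of Lin and Poignard (2026), whose entrywise LASSO penalty destroys the representation of Theorem 3.1.

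## Appendix A Intermediary results

Put $k_x(y)=-\partial_yG(x,y)$. It equals $-u'(y)v(x)/W$ for $y<x$ and $-u(x)v'(y)/W$ for $y>x$. It is monotone on each side of $x$ and changes sign at $x$ by a jump of size at most one, and exactly one if $x$ is not an atom. Hence $|k_x|\le1$, $\|k_x\|_{BV}\le3$, $\int|k_x|=2g(x)$ and $k_0=k_1=0$.

In the first lemma, $a$ is any finite nonnegative measure, $f$ is any step function with values in a Euclidean space $\mathbb F$, and $\sigma$ is any positive step function. Define $\mathcal Y:L^2(0,1)\to\mathbb F\oplus L^2(0,1)$ by $\mathcal Y\phi=(\int\phi f,\ \sigma\phi)$, and identify $f(x)$ with $(f(x),0)$. Set
$$
z(x)=\mathcal Yk_x,\quad\theta(x)=\mathcal YK(x,\cdot),\quad V=\|z\|^2,\quad e=\|\theta-f\|^2-\sigma^2\kappa,\quad h=\sigma^2\kappa-e .
$$
For the $f$ and $\sigma$ of Section 4, $\int k_xf=\sum_jG(x,\tau_j)\Delta_j$, so $V=V_a$. A bar denotes the mean of the left and right limits.

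**Lemma A.1.** *We have*
$$
k_x=\int_0^xK(x',\cdot)\,dx'-\mathbf 1_{[0,x]},\qquad d_xK(x,\cdot)=k_x\,a(dx),\tag{A.1}
$$
$$
g'^2=1-4g\kappa,\qquad dg'=2g\,da-2\kappa\,dx,\qquad d\kappa=-\overline{g'}\,da,\tag{A.2}
$$
$$
G(x,y)=\sqrt{g(x)g(y)}\,\exp\Big(-\Big|\int_x^y\frac1{2g}\Big|\Big),\qquad 0<x,y<1.\tag{A.3}
$$
*On an open interval where $f$ and $\sigma$ are constant, $V$ is Lipschitz and*
$$
V'=2\langle z,\theta-f\rangle+\sigma^2g',\qquad d\langle z,\theta-f\rangle=V\,da+e\,dx,\tag{A.4}
$$
$$
dV'=2(V+\sigma^2g)\,da-2h\,dx,\qquad de=\overline{V'}\,da.\tag{A.5}
$$
*Moreover, with $C_f=\max_{x,y}\|f(x)-f(y)\|^2$,*
$$
\big|g\|\theta-f\|^2-g'\langle z,\theta-f\rangle-\kappa V\big|\le C_f\,g.\tag{A.6}
$$

*Proof.* Identities (A.1) and (A.2) follow from $du'=u\,da$, $dv'=v\,da$, $u'v-uv'=W$ and the product rule $d(\phi\psi)=\bar\phi\,d\psi+\bar\psi\,d\phi$. Identity (A.3) follows from $(\log(u/v))'=1/g$.

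Fix a point $y$ that is not an atom, and view $k=k_x(y)$ and $K=K(x,y)$ as functions of $x$. At $x=y$, $K$ is continuous and $k$ jumps from $-uv'/W$ to $-u'v/W$. Therefore
$$
d(k^2)=2kK\,dx+g'(y)\delta_y,\qquad d(kK)=K^2dx+k^2da-\kappa(y)\delta_y .
$$
Integrating against $\sigma(y)^2dy$ gives the contribution of the $L^2$ components to (A.4). By (A.1), the $\mathbb F$ components satisfy $z'=\theta-f$ and $d\theta=z\,da$, which gives the rest of (A.4). Combining (A.4), (A.2) and $d\theta=z\,da$ yields (A.5).

Finally, let $\alpha=u'/u=(1+g')/(2g)$ and $\beta=-v'/v=(1-g')/(2g)$. Then
$$
K(x,\cdot)-\alpha(x)k_x=\frac{u'\mathbf 1_{[0,x]}}{u(x)},\qquad K(x,\cdot)+\beta(x)k_x=-\frac{v'\mathbf 1_{[x,1]}}{v(x)}
$$
are probability densities carried by disjoint intervals. Hence $|\langle\theta-\alpha z-f,\ \theta+\beta z-f\rangle|\le C_f$. Expanding with $\beta-\alpha=-g'/g$ and $\alpha\beta=\kappa/g$ gives (A.6). ∎

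Call $((t-1)/T,t/T]$ the $t$-th cell. Let $Y$, $f_T$ and $\sigma_T^2$ be the step functions whose values on that cell are
$$
Y_t=X_tX_t^\top/\sqrt p,\qquad f_{T,t}=\Theta_t^*/\sqrt p,\qquad\sigma_{T,t}^2=(\mathrm{tr}\,\Theta_t^*)^2/(pT).
$$
Let $\mathcal Y_T$ be the map $\mathcal Y$ built from $f_T$ and $\sigma_T$, and let $\varepsilon_T=\sqrt{\log T/T}$.

**Lemma A.2.** *Under Assumptions 1–3, almost surely for all large $T$, the following bounds hold for all $s$ and $t$, all bounded $\psi$ and all $\phi$ of bounded variation, where $\phi_s$ is the average of $\phi$ on cell $s$:*
$$
|\langle Y_s-f_{T,s},f_{T,t}\rangle|\le C\varepsilon_T,\tag{A.7}
$$
$$
\Big|\Big\langle Y_s,\int\phi Y\Big\rangle-\Big\langle f_{T,s},\int\phi f_T\Big\rangle-\sigma_{T,s}^2\phi_s\Big|\le C\varepsilon_T\|\phi\|_{BV},\tag{A.8}
$$
$$
\Big|\Big\langle\int\psi Y,\int\phi Y\Big\rangle-\langle\mathcal Y_T\psi,\mathcal Y_T\phi\rangle\Big|\le C\varepsilon_T\|\psi\|_\infty\|\phi\|_{BV}.\tag{A.9}
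$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb P\big(|\zeta_s^\top M\zeta_s-\mathrm{tr}M|>b\big)\le2\exp\big\{-C^{-1}\min\big(b^2/\|M\|_F^2,\ b/\|M\|_{\rm op}\big)\big\}.
$$
With probability $1-O(T^{-2})$, it gives (A.7) and $|\,\|X_s\|^2-\mathrm{tr}\,\Theta_s^*|\le Cp\varepsilon_T$ for all $s$ and $t$.

Let $E_{st}=\langle Y_s,Y_t\rangle-\langle f_{T,s},f_{T,t}\rangle-T\sigma_{T,s}^2\mathbf 1_{s=t}$. The last bound shows that $|E_{ss}|/T\le C\varepsilon_T$. Given $X_s$ with $\|X_s\|^2\le Cp$, the variables $\langle Y_s,Y_t\rangle=(X_s^\top X_t)^2/p$, $t\ne s$, are independent. They have bounded sub-exponential norms and means $\langle Y_s,f_{T,t}\rangle$. Bernstein's inequality, (A.7), a union bound and the Borel–Cantelli lemma give, almost surely for large $T$,
$$
\max_{s,n}\Big|\frac1T\sum_{t\le n}E_{st}\Big|\le C\varepsilon_T .
$$
The left side of (A.8) is $|T^{-1}\sum_tE_{st}\phi_t|$, so (A.8) follows by summation by parts. For (A.9), integrate (A.8) against $\psi$, and note that $\phi$ differs from its cell averages by at most $\|\phi\|_{BV}/T$ in $L^1$. ∎

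**Lemma A.3.** *Under Assumptions 1–3, $\|\widehat S\|_{\rm op}\le C$ almost surely for large $T$. Suppose also that the entries of $\zeta_t$ have a bounded density, and let $B\subset[0,1]$ be an interval with $|B|>c$. Then there is $c_B>0$ such that $T^{-1}\sum_{s:\,x_s\in B}X_sX_s^\top\succeq c_BI_p$ almost surely for large $T$.*

*Proof.* We have $\|\widehat S\|_{\rm op}\le(m^*+1)\overline\mu\,\|T^{-1}\sum_t\zeta_t\zeta_t^\top\|_{\rm op}$, which is bounded by the standard norm estimate for matrices with i.i.d. sub-Gaussian entries.

Let $\mathbf X$ have rows $X_s^\top$, $x_s\in B$. For some $\delta>0$ and large $T$, it has $n\ge(1+\delta)p$ rows and $\|\mathbf X\|_{\rm op}\le C_0\sqrt n$. If independent variables have densities bounded by $M$, then any linear combination with a unit coefficient vector has density at most $\sqrt2M$ (Rudelson and Vershynin, 2015). So, for a unit vector $\xi$, the entries of $\mathbf X\xi$ are independent with densities at most $C$, and $\mathbb P(\|\mathbf X\xi\|\le2\eta\sqrt n)\le(C\eta)^n$.

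The sphere has an $(\eta/C_0)$-net with at most $(3C_0/\eta)^p$ points. For a small fixed $\eta$, the union bound over the net is at most $2^{-p}$. Hence, almost surely for large $T$, $\|\mathbf X\xi\|\ge\eta\sqrt n$ for all unit $\xi$. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

Let $\ell_T=\lambda/\sqrt p$, let $\tilde\theta$ equal $\widetilde\Theta_t/\sqrt p$ on cell $t$, and let $\tilde z(x)=\int_0^x(\tilde\theta-Y)$. Take subgradients of (2.1) with respect to $\Theta_1$ and the increments. This gives $\tilde z(1)=0$ and $\|\tilde z\|_F\le\ell_T$, with $\tilde z((t-1)/T)=\ell_T\widetilde\Gamma_t/\|\widetilde\Gamma_t\|_F$ whenever $\widetilde\Gamma_t\ne0$. Writing $\widetilde V=\|\tilde z\|_F^2$, we obtain
$$
d\tilde\theta=\tilde z\,da_T,\qquad\widetilde V\le\ell_T^2,\qquad\widetilde V=\ell_T^2\ \text{ on the support of }a_T.\tag{B.1}
$$
Build $K$ and $k$ from $a_T$. By (A.1), the function $w(x)=\tilde z(x)-\int k_xY$ vanishes at $0$ and $1$ and satisfies $dw'=w\,da_T$. Integration by parts gives $\int\|w'\|_F^2+\int\|w\|_F^2\,da_T=0$. Therefore
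$$
\tilde z(x)=\int k_xY,\qquad\tilde\theta(x)=\int K(x,\cdot)Y.\tag{B.2}
$$
Since $K$ is constant on products of cells, this is the stated formula. The matrix inequalities follow from (2.3).

The restricted problem minimizes a strictly convex function on an open set. It has a solution exactly when the global minimizer lies in that set, that is, when $\widehat S\succ0$. ∎

### B.2 Proof of Theorem 3.2

Let $\mathcal O$ be the open cone of indefinite matrices. It is connected. Indeed, each of its elements is joined to its traceless part by a segment in $\mathcal O$, and the nonzero traceless matrices form a connected subset of $\mathcal O$.

***Necessity.*** Let $N$ be differentiable at $H$, and let $\xi$ be a unit vector with $\xi^\top H\xi=0$. We claim that $\xi^\top\nabla N(H)\xi=0$.

Suppose not. Replacing $H$ by $-H$ if necessary, we may assume this number is negative. The subdifferential is upper semicontinuous, so for small $\delta>0$ the norm has at $H'=H+\delta\xi\xi^\top$ a subgradient $E$ with $\xi^\top E\xi=-b<0$. Take $0<\lambda<\delta/(3b)$ and set
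$$
Q=M(I_p-\xi\xi^\top)-\lambda b\,\xi\xi^\top,\qquad\Sigma_1=Q-2\lambda E,\qquad\Sigma_2=Q+H'+2\lambda E.
$$
Since $\xi^\top\Sigma_i\xi>0$, both $\Sigma_i$ are positive definite for large $M$.

Let $T$ be a multiple of $2p$. Let $F$ be the objective in which $X_tX_t^\top$ is replaced by $\Sigma_1$ on the first half of the sample and by $\Sigma_2$ on the second. Consider the path $\Theta^\circ$ equal to $Q$ and then to $Q+H'$. Its cumulated residuals, divided by $T$, lie on the segment from $0$ to $\lambda E$, equal $\lambda E$ at the jump, and end at $0$. So $\Theta^\circ$ minimizes $F$.

Now let $X_t$ cycle through the columns of $\sqrt p\,\Sigma_i^{1/2}$ on half $i$, and let $\widetilde\Theta$ be the resulting estimator. Write $P(\Theta)=\sum_tN(\Theta_t-\Theta_{t-1})$. By summation by parts, the sample objective differs from $F$, up to an additive constant, by at most $CP(\Theta)/T$. Strong convexity gives
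$$
\frac1{2T}\sum_t\|\widetilde\Theta_t-\Theta_t^\circ\|_F^2\le F(\widetilde\Theta)-F(\Theta^\circ)\le\frac CT\big(P(\widetilde\Theta)+P(\Theta^\circ)\big).
$$
Since $F\ge\lambda P$, the quantity $P(\widetilde\Theta)$ stays bounded as $T\to\infty$, and the left side tends to zero. As $\xi^\top Q\xi<0$, some $\widetilde\Theta_t$ is not positive semidefinite. This contradiction proves the claim.

Suppose moreover that $H\in\mathcal O$, and write $D=\nabla N(H)$. Take any $\xi_+$ and $\xi_-$ with $\pm\xi_\pm^\top H\xi_\pm>0$. On the line $\xi_-+s\xi_+$, the quadratic form of $H$ has two distinct roots, and by the claim that of $D$ vanishes at both. The two polynomials are therefore proportional, so $\xi^\top D\xi/\xi^\top H\xi$ takes the same value at $\xi_+$ and $\xi_-$. This ratio is thus constant, and $D$ is a multiple of $H$.

The locally Lipschitz function $N/\|\cdot\|_F$ consequently has a radial gradient almost everywhere in $\mathcal O$. It is homogeneous of degree zero, so this gradient vanishes and the function is constant on $\mathcal O$.

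***Sufficiency.*** After rescaling, $N=\|\cdot\|_F$ on the closure of $\mathcal O$. This closure contains every $U$ such that $\xi^\top U\xi=0$ for some unit $\xi$. If $U\in\mathcal O$ and $\|U\|_F=1$, then $\nabla N(U)=U$, so $N(H)\ge\langle H,U\rangle$ for all $H$. Passing to the closure gives
$$
N(H)\ge\|H-(\xi^\top H\xi)\xi\xi^\top\|_F\quad\text{for all }H\text{ and all unit }\xi.\tag{B.3}
$$
Let $\Pi(A)$ be the positive part of $A$. At a nonsingular $A$, the derivative $\Pi'(A)$ acts in an eigenbasis of $A$ as entrywise multiplication by the divided differences of $s\mapsto s_+$, which lie in $[0,1]$ (Bhatia, 1997, Theorem V.3.3). If $A\succ0$, it is the identity. Otherwise it annihilates a diagonal entry, and (B.3) gives $N(\Pi'(A)H)=\|\Pi'(A)H\|_F\le N(H)$.

A segment with a nonsingular endpoint contains finitely many singular matrices. Integrating along such segments and using continuity, we get $N(\Pi(A)-\Pi(A'))\le N(A-A')$ for all $A$ and $A'$. Applying $\Pi$ to each $\Theta_t$ therefore increases neither the loss nor the penalty, and the unique minimizer is positive semidefinite. ∎

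### B.3 Proof of Theorem 4.1

***Uniqueness.*** Let $a$ and $b$ solve (4.1). Both are supported in $(0,1)$, since $V(0)=V(1)=0$. By (A.1), $w=z_a-z_b$ vanishes at both ends and has derivative $\theta_a-\theta_b$. Thus
$$
\int\|w'\|^2=-\int\langle z_a-z_b,z_a\rangle\,da-\int\langle z_b-z_a,z_b\rangle\,db\le0
$$
by (4.1) and the Cauchy–Schwarz inequality. Hence $z_a=z_b$ and $\theta_a=\theta_b$, and $\ell^2da=\langle z_a,d\theta_a\rangle=\ell^2db$.

***Existence and point (i).*** We work on the almost sure event of Lemma A.2 and Assumption 3(iii), and first bound $|a_T|$. Comparison with the zero path gives
$$
\tfrac12\int\|\tilde\theta\|_F^2+\ell_T^2|a_T|\le\int\langle Y,\tilde\theta\rangle .
$$
Let $Y^{(n)}$ be obtained by averaging $Y$ on each of $n$ equal subintervals of $[0,1]$. Then $\int_0^x(Y-Y^{(n)})=\int\phi Y$ for some $\phi$ supported in one subinterval, with $\|\phi\|_{BV}\le3$. By (A.9), its squared norm is at most $C(1/n+\varepsilon_T)$. Fix $n$ so that this is at most $\ell_T^2/4$ for large $T$. The total variation of $\tilde\theta$ is $\ell_T|a_T|$, so integration by parts gives
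$$
\int\langle Y,\tilde\theta\rangle\le\tfrac12\int\|Y^{(n)}\|_F^2+\tfrac12\int\|\tilde\theta\|_F^2+\tfrac12\ell_T^2|a_T| .
$$
Hence $\ell_T^2|a_T|\le\int\|Y^{(n)}\|_F^2$, which is bounded by (A.9).

Let $V_T$ and $h_T$ be the functions of Lemma A.1 for $(a_T,f_T,\sigma_T)$. By (B.2) and (A.9), $\|\widetilde V-V_T\|_\infty\le C\varepsilon_T$.

Suppose $a_T\to a$ weakly along a subsequence. The corresponding $u_T$ and $v_T$ are uniformly Lipschitz, and their limit points solve (2.2). So they converge uniformly to $u$ and $v$. By convexity, their derivatives converge boundedly almost everywhere. Thus $k_x$ converges in $L^2$ uniformly in $x$, and Assumption 3 gives $V_T\to V_a$ uniformly. Passing to the limit in (B.1) yields $V_a\le\ell^2$ and $\int(\ell^2-V_a)\,da=0$, which is (4.1). By uniqueness, the whole sequence converges.

***Point (ii).*** The function $\widetilde V$ is quadratic on each cell, so
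$$
T\{\widetilde V(t/T)-\widetilde V((t-1)/T)\}=\widetilde V'(y_t)=2\langle\tilde z(y_t),\tilde\theta(y_t)-Y_t\rangle .
$$
For the measure $a_T$, the average of $k_{y_t}$ on cell $t$ is $-g'(y_t)/2$, and $K$ is bounded by (2.3). Then (A.8), (A.9) and (A.4) give
$$
\max_t|\widetilde V'(y_t)-V_T'(y_t)|\le C\varepsilon_T.\tag{B.4}
$$
Let $s\le t$ be estimated change points with $T_{j-1}^*<s\le t<T_j^*$, so that cells $s-1,\dots,t$ lie in one regime. By (B.1), $\widetilde V$ is maximal at $(s-1)/T$ and at $(t-1)/T$. Hence $\widetilde V'(y_{s-1})\ge0\ge\widetilde V'(y_t)$.

Now integrate (A.5) for $V_T$ from $y_{s-1}$ to $y_t$. The function $h_T$ is bounded, and $V_T\ge\ell^2/2$ on the support of $a_T$. With (B.4), this gives
$$
a_T([y_{s-1},y_t])\le C\big((t-s)/T+\varepsilon_T\big).
$$
Let $b_T$ be $a_T$ with its masses at the points $(T_j^*-1)/T$ removed. We have shown that $b_T(B)\le C(|B|+\varepsilon_T)$ for every interval $B$. Taking $B$ to be a single point gives $\|\widetilde\Gamma_t\|_F\le C\lambda\varepsilon_T=O(\sqrt{\log T})$ for $t\notin\mathcal T^*$.

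Moreover, every limit point of $b_T$ has a bounded density. By point (i), $b_T$ must converge to the nonatomic part $b$ of $a$, and the removed masses must converge to the $a(\{\tau_j\})$.

***Point (iii).*** For $t\in\mathcal B_j^*$,
$$
u_T'(y_t)=1+\sum_{i<j}\frac{\|\widetilde\Gamma_{T_i^*}\|_F}\lambda\,u_T\Big(\frac{T_i^*-1}T\Big)+\int_0^{y_t}u_T\,db_T .
$$
Since $b$ has no atoms, the distribution functions of $u_T\,db_T$ converge uniformly. Hence $\max_t|u_T'(y_t)-u'(x_t)|\to0$, and likewise for $v$. Therefore
$$
\max_{s,t}|K_{a_T}(y_t,y_s)-K_a(x_t,x_s)|\to0.\tag{B.5}
$$
By Theorem 3.1, the norm in (iii) is at most this maximum times $\|\widehat S\|_{\rm op}$. Lemma A.3 concludes the proof. ∎

### B.4 Proof of Theorem 4.2

***Point (i).*** Let $S$ be the intersection of $I_j$ with the support of $a$, and put $U=\ell^2+\sigma_j^2g$. At $x\in S$ the function $V$ is maximal, so $V'(x-)\ge0\ge V'(x+)$. But (A.5) gives $V'(x+)-V'(x-)=2U(x)\,a(\{x\})$. Thus $a(\{x\})=0$ and $V'(x)=0$. The second identity in (A.5) now shows that $e$ equals a constant $e_j$ on $I_j$.

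If $S$ is empty, take $J_j=\emptyset$. Otherwise $S$ has no isolated points, and we set $J_j=(\inf S,\sup S)$. On a component of $J_j\setminus S$, the functions $\kappa$ and $h$ are constant, so $V$ is quadratic. Its derivative vanishes at both endpoints, so it is constant. Hence $V\equiv\ell^2$ on $J_j$.

On $J_j$, (A.5) and (A.2) become
$$
U\,da=h\,dx,\qquad dh=-U'\,da=-\frac{U'h}U\,dx .
$$
So $Uh$ equals a constant $A_j$, which is positive because $a(J_j)>0$. This gives the density $A_j/U^2$. Using (A.2), we also obtain on $J_j$
$$
\sigma_j^2\kappa=e_j+\frac{A_j}U,\qquad\sigma_j^2g''=-2e_j-\frac{2\ell^2A_j}{U^2},\qquad g'''=\frac{4\ell^2A_j}{U^3}\,g'.\tag{B.6}
$$
The first identity and $g'^2=1-4g\kappa$ complete the proof of (i). For later use, the last identity shows that $|g'|$ is convex on $J_j$. It also shows that, unless $g'\equiv0$, the function $g'$ has at most one zero there, and that zero is simple.

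***Point (ii).*** Let $B\subset I_j$ be an open interval with $a(B)=0$ and midpoint $x$. Then $k_x$ is constant on each half of $B$, and the two values differ by one. Hence $\ell^2\ge V(x)\ge\sigma_j^2|B|/4$.

***Point (iii).*** Expand $\|\tilde\theta(y_t)-f_{T,t}\|_F^2$ using (B.2), and apply (A.7), (A.9) and (B.5). The result is $\|\theta(x_t)-f_j\|^2+o(1)$, uniformly in $t\in\mathcal B_j^*$. Finally, $\|\theta-f_j\|^2=e_j+\sigma_j^2\kappa$ on $I_j$. ∎

### B.5 Proof of Theorem 4.3

Dividing $V$ by $\sigma_1^2$, we may take $\sigma_1=1$ and $\ell^2=L$. Since $V_0(x)=x(1-x)$, the zero measure solves (4.1) exactly when $L\ge1/4$.

Let $L<1/4$. By uniqueness $a$ is symmetric, so $J_1=(b,1-b)$ for some $b>0$. On $[0,b]$, the functions $\kappa$ and $h$ are constant, and Lemma A.1 gives $g=x-\kappa x^2$ and $V=x-hx^2$. The conditions $V(b)=L$ and $V'(b)=0$ force $b=2L$ and $h=1/(4L)$.

Integrating the second identity of (A.4) over $(0,1)$ gives $e_1=-L|a|$. Put $q=4L^2|a|>0$. Then $\kappa(b)=h(b)+e_1=(1-q)/(4L)$, and so
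$$
g(b)=L(1+q),\qquad g'(b)=q,\qquad A_1=U(b)h(b)=\frac{2+q}4 .
$$
With $\gamma=g/L$, Theorem 4.2(i) becomes
$$
g'^2=\frac{1-\gamma+q\gamma^2}{1+\gamma}=q\gamma-1-q+\frac{2+q}{1+\gamma}.\tag{B.7}
$$
By symmetry and the remark after (B.6), the only zero of $g'$ in $J_1$ is a simple zero at $1/2$. So $\gamma$ increases on $[b,1/2]$ from $1+q$ to a simple root of $1-\gamma+q\gamma^2$, and this polynomial is positive along the way. That root is the smaller one, $\gamma_q$, and $q<1/4$. Separating variables gives (4.2) and the formula for $g$.

For uniqueness of $q$, let $\nu$ be the square root of the right side of (B.7). In this variable the integral in (4.2) is
$$
2\int_0^q\Big(\frac{2+q}{(1+\gamma)^2}-q\Big)^{-1}d\nu,
$$
where $\gamma$ is the smaller solution of $1-\gamma+q\gamma^2=\nu^2(1+\gamma)$. For fixed $\nu$, this solution increases with $q$. The bracket is positive and decreases in both $q$ and $\gamma$. The integral is therefore strictly increasing in $q$. ∎

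### B.6 Proof of Theorem 4.4

In this proof $\ell\to0$, and constants do not depend on $\ell$.

***Step 1: order of $g$.*** We show that
$$
g\le C\ell^2\ \text{ on }[0,1],\qquad g\ge\ell^2/C\ \text{ on the convex hull of the support of }a.\tag{B.8}
$$
Fix $x\in(0,1)$, and put $b=g(x)/2$ and $y=x+b$. Since $|g'|\le1$ and $g(1)=0$, we have $y<1$ and $b\le g\le3b$ on $[x,y]$. By (A.3), the Cauchy–Schwarz inequality and $V\le\ell^2$,
$$
2b(1-e^{-1/6})\le g(x)+g(y)-2G(x,y)=\int_x^y(k_x-k_y)\le\frac{2\ell\sqrt b}{\min_j\sigma_j}.
$$
This proves the upper bound. Next, $\int k_x^2\le2g(x)$ and $G(x,\cdot)\le g(x)\le1$, so $V\le Cg$. This proves the lower bound on the support. It extends to the gaps of the support, where $g$ is concave.

***Step 2: interior values.*** Fix $x\in I_j$. By Theorem 4.2(ii), a fixed interval $[x-\delta,x+\delta]$ lies in $J_j$ for small $\ell$. There $|g'|$ is convex and at most one, so $|g''(x)|\le1/\delta$. Also $|g'|\ge|g'(x)|$ on one half of that interval, so (B.8) gives $g'(x)=O(\ell^2)$.

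Let $\rho=A_j/U^2$ be the density of $a$. At the point $x$, (A.2) and (B.6) give
$$
\kappa=\frac{1+O(\ell^4)}{4g},\qquad\rho=\frac{\kappa+g''/2}g=\frac{1+O(\ell^2)}{4g^2},\qquad e_j=-\ell^2\rho+O(1).
$$
Consequently,
$$
A_j+e_j\ell^2=\rho\,(U^2-\ell^4)+O(\ell^2)=\frac{\sigma_j^2\ell^2}{2g}+\frac{\sigma_j^4}4+O(\ell^2).
$$
On $J_j$ we also have $V=\ell^2$ and $\langle z,\theta-f\rangle=-\sigma_j^2g'/2$. By (A.2) and (B.6), the expression inside the absolute value in (A.6) then equals
$$
ge_j+\frac{\sigma_j^2}2-\kappa U=\frac{\sigma_j^2}2-\frac{A_j+e_j\ell^2}{\sigma_j^2}.
$$
Hence $A_j+e_j\ell^2=\sigma_j^4/2+O(\ell^2)$. Comparing the two evaluations yields
$$
\frac{\ell^2}{g(x)}=\frac{\sigma_j^2}2+O(\ell^2),\qquad\kappa(x)=\frac{\sigma_j^2}{8\ell^2}+O(1),\qquad e_j=-\frac{\sigma_j^4}{16\ell^2}+O(1).\tag{B.9}
$$

***Step 3: atoms.*** Suppose that $a(\{\tau_j\})=0$ along a sequence $\ell\to0$. Then $\theta$, $g'$ and $\kappa$ are continuous at $\tau_j$. Let $b_1=\sup J_j$. We have $V'=0$ on $J_j$, and $V''=-2h<0$ between $b_1$ and $\tau_j$. So $V'(\tau_j-)\le0$, and similarly $V'(\tau_j+)\ge0$. By (A.4),
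$$
(\sigma_{j+1}^2-\sigma_j^2)\,g'(\tau_j)\ge2\sum_iG(\tau_j,\tau_i)\langle\Delta_i,\Delta_j\rangle .
$$
By (A.3) and (B.8), the term $i=j$ is at least $\ell^2/C$ and the others are exponentially small in $\ell^{-2}$. The right side is thus positive. This is a contradiction if $\sigma_j=\sigma_{j+1}$.

Otherwise, reversing time if necessary, we may assume $\sigma_{j+1}>\sigma_j$ and $g'(\tau_j)>0$. The jump of $\|\theta-f\|^2$ at $\tau_j$ involves only the bounded $\mathbb F$ component. So $e_{j+1}-e_j=-(\sigma_{j+1}^2-\sigma_j^2)\kappa(\tau_j)+O(1)$, and (B.9) gives
$$
\kappa(b_1)=\kappa(\tau_j)=\frac{\sigma_j^2+\sigma_{j+1}^2}{16\ell^2}+O(1)\ge\kappa(b_0)+\frac1{C\ell^2},
$$
where $b_0$ is the midpoint of $I_j$.

By (B.6), $\kappa$ is a decreasing function of $g$ on $J_j$, so $g(b_1)<g(b_0)$. Concavity of $g$ on $[b_1,\tau_j]$ gives $g'(b_1)\ge g'(\tau_j)>0$. The minimum of $g$ on $[b_0,b_1]$ is therefore attained at an interior point $b_2$, where $g''(b_2)\ge0$.

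At that point $\kappa(b_2)\ge\kappa(b_1)$, so $h(b_2)\ge h(b_0)+1/(C\ell^2)$, while $U(b_2)\le U(b_0)\le C\ell^2$. Since $\sigma_j^2g''=-2e_j-2\ell^2h/U$ and $g''(b_0)=O(1)$, we obtain
$$
g''(b_2)\le g''(b_0)-\frac1{C\ell^2}<0,
$$
a contradiction. Hence every $\tau_j$ is an atom for small $\ell$. There are no other atoms by Theorem 4.2, and the last assertion follows from Theorem 4.1(ii). ∎

### B.7 Proof of Theorem 4.5

***Point (i).*** We use Theorem 1 of Wagner et al. (2012), in the following form. Let $M_1,\dots,M_T$ be deterministic positive semidefinite matrices with uniformly bounded norms, let the $\zeta_s$ have i.i.d. standardized entries with finite eighth moment, and let $p/T\to c$. Then, almost surely,
$$
\frac1p\mathrm{tr}\Big(\frac1p\sum_sM_s^{1/2}\zeta_s\zeta_s^\top M_s^{1/2}+\omega I_p\Big)^{-1}-\frac1p\mathrm{tr}\,R\to0,\qquad R=\Big(\frac1p\sum_s\frac{M_s}{1+\chi_s}+\omega I_p\Big)^{-1},
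$$
where $(\chi_s)$ is the unique nonnegative solution of $\chi_s=p^{-1}\mathrm{tr}(M_sR)$.

Take $M_s=(p/T)d_s\Theta_s^*$, so that $\chi_s=d_s\pi_j$ for $s\in\mathcal B_j^*$. By Theorem 4.1(iii) and the resolvent identity, the random matrix may be replaced by $\widetilde\Theta_t$.

***Point (ii).*** Combine Theorem 3.1, Theorem 4.1(i) and Lemma A.3 with $B=[0,1]$.

***Point (iii).*** With $\alpha$ and $\beta$ as in the proof of Lemma A.1, $K(x,y)=\alpha(x\wedge y)\beta(x\vee y)G(x,y)$. Steps 1 and 2 of Section B.6 do not use the condition $\Delta_j\ne0$. Together with (A.3) and dominated convergence, they give, for $x,y\in\bigcup_jI_j$,
$$
\lim_{\ell\to0}\ell^2\log K(x,y)=-\frac14\Big|\int_x^y\sigma^2\Big|.\tag{B.10}
$$
Let $B_r=\{y\in[0,1]:|\int_x^y\sigma^2|\le r\}$ and $t=\lceil xT\rceil$. By (B.5), the weight of $X_sX_s^\top/T$ in $\widetilde\Theta_t$ is $K(x,x_s)+o(1)$, uniformly in $s$.

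For $r>r(x)$, choose a closed interval $B\subset B_r$ with $|B|>c$ and endpoints in $\bigcup_jI_j$. All the weights are positive, so Lemma A.3 gives
$$
\liminf_T\lambda_{\min}(\widetilde\Theta_t)\ge c_B\inf_{y\in B}K(x,y)\ge\exp\{-(r/4+o(1))/\ell^2\},
$$
where $o(1)$ refers to $\ell\to0$. The last step uses the unimodality of $K(x,\cdot)$ and (B.10) at the endpoints of $B$.

For $0<r<r(x)$ such that the endpoints of $B_r$ avoid $\tau_1,\dots,\tau_{m^*}$, fewer than $p$ of the points $x_s$ lie in $B_r$ when $T$ is large. Evaluating the quadratic form of $\widetilde\Theta_t$ at a unit vector orthogonal to the corresponding $X_s$ gives
$$
\limsup_T\lambda_{\min}(\widetilde\Theta_t)\le C\sup_{y\notin B_r}K(x,y)\le\exp\{-(r/4+o(1))/\ell^2\},
$$
by Lemma A.3, unimodality and (B.10). Taking $r$ close to $r(x)$ in both bounds completes the proof. ∎
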